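# Sharp Limits of Sampling for the Ordered Weber Problem under Spatial Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordered Weber problem under spatial uncertainty allows arbitrary demand distributions and is solved by sampling them. We ask how close to optimal a location obtained from samples can be guaranteed to be. For the classical sum objective, the guarantee tends to 1 as the sample grows. We prove that this fails for every other convex ordered objective, whatever the algorithm. The best expected approximation ratio valid for all such objectives in Euclidean $\mathbb R^d$ is exactly $1+\sqrt{d/(2d+2)}$, one plus Jung's constant. It is reached within $\varepsilon$ with $O(\varepsilon^{-2}\log n)$ observations of each of the $n$ demands, in any dimension. The proof rests on an extension of Jung's theorem to ordered sums of expected distances. For consistent methods we find the optimal ratio for every vector of ordered weights. Ordinary sample average approximation can lose a factor $n$, however large the sample. We also obtain sharp constants for general norms, and for the case where only the symmetry centers of the demands are known.

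## 1. Introduction

Ordered Weber problems locate a facility by minimizing a weighted sum of sorted service costs. They include the median problem, the center problem, and many compromises between the two (Nickel and Puerto, 2005; Blanco et al., 2014). Blanco and Martínez-Antón (2025) extended the model to demands described by general probability measures, so that each service cost is an expected distance. They studied two ways of solving it: sample average approximation (SAA), and the replacement of spherically symmetric demands by their centers.

SAA converges on each fixed instance. A planner who does not know the distributions, however, needs a guarantee that holds on all instances. This raises the following question.

> *What is the best approximation ratio that sampling can guarantee for the ordered Weber problem, if nothing is assumed about the demands beyond finite expected distances?*

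When the objective is a single expectation, ratios close to 1 are often possible, because it is enough to estimate cost *differences* (Charikar et al., 2005; Shmoys and Swamy, 2006). The geometric median is an example (Cohen et al., 2016; Carmel et al., 2026). An ordered objective also depends on the *levels* of the expected costs, since these determine the ranking. Levels cannot be estimated uniformly, because a rare event can carry a large part of a mean (Bahadur and Savage, 1956). We determine the resulting loss.

Table 1 lists the closest work. Algorithms for probabilistic center problems take the distributions as input. Minimax regret models (Averbakh, 2005; Puerto et al., 2009) hedge against weights in a prescribed uncertainty set. We know of no earlier distribution-free sampling ratio for a nonconstant ordered objective.

| Objective | Information | Contribution | Reference |
|---|---|---|---|
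| Sum | Samples | Ratio $1+\varepsilon$ from $O(\varepsilon^{-2})$ points | Cohen et al. (2016) |
| Expected maximum | Distributions | Approximation algorithms | Alipour and Jafari (2018); Krivošija and Munteanu (2019) |
| Ordered | Samples or centers | Convergence and additive error bounds | Blanco and Martínez-Antón (2025) |
| Maximum | Strategic reports | Lower bound $1+\sqrt{d/(2d+2)}$ | Gomes et al. (2026) |
| Ordered | Samples or centers | Optimal distribution-free ratios | This paper |

*Table 1. Related guarantees for single-facility location.*

The bound of Gomes et al. concerns strategyproof mechanisms. It uses a regular simplex with one vertex spread over a sphere, as does one of our lower bounds. In their model the constant is not attainable in the plane or in high dimension (Barak and Talgam-Cohen, 2026). In ours it is attainable in every dimension. Our main geometric tool is Ptolemy's inequality, which Bougeret et al. (2022) applied to graph problems with locational uncertainty.

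**Main Contributions.** Write $J_d:=\sqrt{d/(2d+2)}$.

1. We extend Jung's theorem to ordered sums of expected distances (Theorem 2).
2. We show that ratios arbitrarily close to $1+J_d$ can be guaranteed for every convex ordered objective. No sampling algorithm does better for the center problem with $n>d$ (Theorem 10).
3. We find the optimal ratio of consistent methods for every weight vector, and attain it by a trimmed SAA. Untrimmed SAA has ratio $\Theta(n)$ for the center problem (Proposition 6).
4. For spherically symmetric demands, the centers alone give the same optimal constant $1+J_d$. Solving the deterministic problem on the centers gives 2 (Theorem 11).
5. Over all norms on $\mathbb R^d$, the sharp constant is $1+d/(d+1)$ (Theorem 12).

**Organization.** Section 2 sets up the model and proves the geometric theorem. Section 3 contains the lower bounds, and Section 4 the matching algorithms. Sections 5 and 6 treat symmetric demands and general norms. Section 7 concludes.

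## 2. Preliminaries

Fix $n\ge2$ and $\lambda_1\ge\dots\ge\lambda_n\ge0$ with $\lambda_1>0$. Put $\Lambda_j:=\lambda_1+\dots+\lambda_j$ and $\Lambda_0:=0$. For $v\in\mathbb R^n_+$ with sorted entries $v_{(1)}\ge\dots\ge v_{(n)}$, the ordered weighted sum is
$$\mathcal O(v):=\sum_i\lambda_iv_{(i)}=\max_{\sigma}\sum_i\lambda_{\sigma(i)}v_i,$$
where $\sigma$ ranges over permutations. It is monotone and sublinear. Inequalities and positive parts of vectors are taken componentwise. The norm is Euclidean until Section 6.

An *instance* consists of weights $\omega\in\mathbb R^n_+\setminus\{0\}$ and random demands $X_i\sim\mu_i$ in $\mathbb R^d$ with finite first moments. Define
$$f_i(y):=\mathbb E\|y-X_i\|,\qquad a(y):=(\omega_if_i(y))_{i\in[n]},\qquad \rho(y):=\mathcal O(a(y)).$$
The problem is to minimize $\rho$ over $\mathbb R^d$. Let $L:=\mathcal O(\omega)>0$. The triangle inequality gives $|f_i(y)-f_i(z)|\le\|y-z\|\le f_i(y)+f_i(z)$, and hence
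$$|\rho(y)-\rho(z)|\le L\|y-z\|\le\rho(y)+\rho(z).\tag{1}$$
In particular, $\rho$ has a minimizer $y^\star$, with value $\rho^\star$.

**Definition 1 (Worst-Case Ratio).** A *sampling rule* knows $\lambda$ and $\omega$ and draws independent observations from the $\mu_i$. It may randomize, and it may choose the order and number of its draws adaptively. It stops almost surely and returns a location $Y$. Its *ratio* is
$$R:=\sup\ \mathbb E[\rho(Y)]/\rho^\star,$$
where the supremum is over instances with $\rho^\star>0$. A sequence of rules is *consistent* if $\rho(Y_m)\to\rho^\star$ in probability on every such instance.

We denote by $V_d(\lambda)$ the infimum of $R$ over all rules, and by $V^{\rm con}_d(\lambda)$ the infimum of $\liminf_m R_m$ over consistent sequences. The second quantity will turn out to be the following constant.

**Definition 2 (Splitting Constant).**
$$\kappa=\kappa(\lambda):=\max_{j,l\ge1,\ j+l\le n}\frac{\Lambda_j+\Lambda_l}{\Lambda_{j+l}}\in[1,2].$$

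Since $\Lambda_1+\Lambda_{n-1}-\Lambda_n=\lambda_1-\lambda_n$, we have $\kappa=1$ if and only if $\lambda$ is constant.

**Lemma 1.** *For all $b,h\in\mathbb R^n_+$, $\ \mathcal O(b)+\mathcal O(h)\le\kappa\,\mathcal O(b+h)$.*

*Proof.* Let the permutations $\sigma$ and $\pi$ attain $\mathcal O(b)$ and $\mathcal O(h)$, and put $g_i:=\max\{\lambda_{\sigma(i)},\lambda_{\pi(i)}\}$. Split any $I\subseteq[n]$ according to which term gives the maximum. This shows that $\sum_{i\in I}g_i\le\Lambda_j+\Lambda_{|I|-j}\le\kappa\Lambda_{|I|}$ for some $j$. With $v:=b+h$,
$$\mathcal O(b)+\mathcal O(h)\le\sum_ig_iv_i=\int_0^\infty\sum_{i:v_i>t}g_i\,dt\le\kappa\int_0^\infty\Lambda_{|\{i:v_i>t\}|}\,dt=\kappa\,\mathcal O(v).\qquad\square$$

To improve on $\kappa$, a rule must allow for the ranking of the demands being wrong. We therefore compare a location $y$ with an alternative $z$ by counting only the demands that are worse off at $y$.

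**Definition 3 (Safe Location).** Let $\Gamma(y,z):=\mathcal O\big((a(y)-a(z))_+\big)$. A point $y$ is *$\theta$-safe* if $\Gamma(y,z)\le\theta\rho(z)$ for every $z\in\mathbb R^d$.

Monotonicity and sublinearity give
$$\Gamma(y,z)\le\rho(y)\le\rho(z)+\Gamma(y,z).\tag{2}$$
Thus every minimizer of $\rho$ is 1-safe. The next theorem gives a better constant.

**Theorem 2.** *Let $S\subseteq\mathbb R^d$ be a nonempty subset of an affine subspace of dimension $q\ge1$. For every instance there is a point $y$ with*
$$\Gamma(y,z)\le J_q\,\rho(z)\qquad\text{for all }z\in S.$$
*In particular, every instance has a $J_d$-safe location.*

*Proof.* The sets $C(z):=\{y:\Gamma(y,z)\le J_q\rho(z)\}$ are closed, and they are bounded by (1) and (2). We use the Knaster–Kuratowski–Mazurkiewicz lemma in the form of Fan (1961): compact sets $C(z)$, $z\in S$, have a common point if $\operatorname{conv}F\subseteq\bigcup_{z\in F}C(z)$ for every finite $F\subseteq S$.

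Let $y\in\operatorname{conv}F$. Since $z\in C(z)$, we may assume that $y\notin F$. By Carathéodory's theorem, there are $z_1,\dots,z_t\in F$ with $2\le t\le q+1$, and positive weights $w_j$ of sum 1, such that the unit vectors $u_j:=(z_j-y)/\|z_j-y\|$ satisfy $\sum_jw_ju_j=0$. Put $\sigma:=\sum_jw_j^2\ge1/(q+1)$. Then
$$\sum_{j\ne l}w_jw_l\langle u_j,u_l\rangle=-\sigma,\qquad\sum_{j\ne l}w_jw_l=1-\sigma.$$
So some pair has $\langle u_j,u_l\rangle\le-\sigma/(1-\sigma)\le-1/q$.

Call the corresponding points $z$ and $z'$. Put $r:=\|y-z\|$, $r':=\|y-z'\|$ and $D:=\|z-z'\|$. We have $D^2\ge r^2+r'^2+2rr'/q$, and therefore
$$D\ge\max\{r,r'\},\qquad rr'\le J_q^2D^2.\tag{3}$$

For every $x\in\mathbb R^d$, Ptolemy's inequality states that
$$D\|x-y\|\le r'\|x-z\|+r\|x-z'\|.$$
Integrating against each $\mu_i$ and using $r'\le D$, we obtain $a(y)\le a(z)+(r/D)\,a(z')$. Hence $\Gamma(y,z)\le(r/D)\rho(z')$. By symmetry, $\Gamma(y,z')\le(r'/D)\rho(z)$. Multiplying these bounds and using (3),
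$$\Gamma(y,z)\,\Gamma(y,z')\le J_q^2\,\rho(z)\rho(z').$$
So $y\in C(z)\cup C(z')$, as required. $\square$

**Remark 1.** Theorem 2 contains the theorem of Jung (1901). Take $\lambda=(1,0,\dots,0)$, unit weights and deterministic demands $c_i$. A $J_d$-safe point satisfies
$$\|y-c_i\|\le\Gamma(y,c_i)\le J_d\,\rho(c_i)\le J_d\operatorname{diam}\{c_1,\dots,c_n\}.$$

Safe locations can be computed with the conic tools already used for ordered location problems.

**Proposition 3.** *Suppose that the $\mu_i$ have finite support.*

1. *For $\lambda=(1,0,\dots,0)$, a $J_{\min\{d,n-1\}}$-safe location exists and is obtained from $n+1$ second-order cone programs of polynomial size.*
2. *For any $\lambda$ and $\varepsilon>0$, a $(J_d+2\varepsilon)$-safe location is obtained from two second-order cone programs, of size at most $(1+10/\varepsilon)^d$ times a polynomial.*

*Proof.* (1) Let $\theta:=J_{\min\{d,n-1\}}$, and let $z_i$ minimize $a_i+\theta\rho$. A point $y$ is $\theta$-safe if and only if $a_i(y)\le a_i(z_i)+\theta\rho(z_i)$ for all $i$. This system is feasible by Theorem 2 with $S=\{z_1,\dots,z_n\}$.

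(2) First compute $y^\star$. If $\rho^\star=0$, this point is 0-safe. Otherwise let $\ell:=\rho^\star/L$, and let $S\ni y^\star$ be a maximal $\varepsilon\ell$-separated subset of the ball of radius $5\ell$ about $y^\star$. Comparing volumes gives $|S|\le(1+10/\varepsilon)^d$. Find $y$ as in Theorem 2 with $q=d$. Its constraints are conic representable by the formulation of $\mathcal O$ in Blanco et al. (2014).

If $z$ lies in the ball and $z'\in S$ is nearest to it, then
$$\Gamma(y,z)\le J_d\rho(z')+\varepsilon\rho^\star\le(J_d+2\varepsilon)\rho(z).$$
If $z$ lies outside, then $\rho(z)\ge4\rho^\star$ by (1). By (2), $\Gamma(y,z)\le\rho(y)\le2\rho^\star\le J_d\rho(z)$, since $J_d\ge1/2$. $\square$

## 3. Hidden Costs and Lower Bounds

The lower bounds come from adding costs that a sample is unlikely to reveal. Fix $\omega$ and points $c_1,\dots,c_n$, and let $a^0(y):=(\omega_i\|y-c_i\|)_i$. Let $h\in\mathbb R^n_+\setminus\{0\}$ vanish wherever $\omega$ does. For $\delta\in(0,1)$ and $U$ uniform on the unit sphere, define
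$$X_i=\begin{cases}c_i&\text{with probability }1-\delta,\\ c_i+\dfrac{h_i}{\omega_i\delta}\,U&\text{with probability }\delta,\end{cases}\tag{4}$$
with $X_i=c_i$ when $\omega_i=0$. These demands have compact support and are spherically symmetric. As $U$ and $-U$ have the same law, $\mathbb E\|v+rU\|\ge r$ for all $v$ and all $r\ge0$. Consequently,
$$(1-\delta)\,a^0(y)+h\le a(y)\le a^0(y)+h.\tag{5}$$

**Lemma 4.** *Let $Y^0$ be the output of a sampling rule on the deterministic demands $c_1,\dots,c_n$. For every $h$ as above and every $z\in\mathbb R^d$,*
$$R\ge\frac{\mathbb E\,\mathcal O(a^0(Y^0)+h)}{\mathcal O(a^0(z)+h)}.$$

*Proof.* Let $N<\infty$ be the number of draws made on the deterministic instance. Given the rule's internal randomness, its run on instance (4) is identical with probability at least $(1-\delta)^N$. By (5), that instance has $0<\rho^\star\le\mathcal O(a^0(z)+h)$ and
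$$\mathbb E\rho(Y)\ge\mathbb E\big[(1-\delta)^{N+1}\,\mathcal O(a^0(Y^0)+h)\big].$$
Let $\delta\downarrow0$ and apply monotone convergence. $\square$

**Proposition 5.**

1. *If $\lambda$ has $s$ nonzero entries, $1\le q\le d$ and $n\ge(q+1)s$, then $V_d(\lambda)\ge1+J_q$.*
2. *For every $\lambda$ and $d$, $V_d(\lambda)\ge(1+\kappa)/2$ and $V_d^{\rm con}(\lambda)\ge\kappa$.*

*Proof.* (1) Let $v_0,\dots,v_q$ be the vertices of a regular simplex with unit edges and $\sum_jv_j=0$, so that $\|v_j\|=J_q$. Place $s$ demands of unit weight at each vertex, and give the other demands weight zero.

Apply Lemma 4 with $z=v_j$ and with $h$ the indicator of the demands at $v_j$. The denominator is $\Lambda_s$, and the numerator is at least $\Lambda_s(1+\mathbb E\|Y^0-v_j\|)$. The claim follows by averaging over $j$, because for every $y$,
$$\frac1{q+1}\sum_j\|y-v_j\|\ge\frac1{q+1}\sum_j\frac{\langle v_j-y,v_j\rangle}{J_q}=J_q.$$

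(2) Let $j,l$ attain $\kappa$. Put $\alpha:=\Lambda_j/\Lambda_{j+l}$ and $\beta:=\Lambda_l/\Lambda_{j+l}$, so that $\alpha+\beta=\kappa$. Fix $p\in(0,1)$ and a unit vector $u$. Place a group $A$ of $j$ demands of weight $p$ at $0$, and a group $B$ of $l$ demands of weight $1-p$ at $u$. All other weights are zero. With $t=t(y):=\min\{\|y\|,1\}$,
$$a^0(y)\ge a^0(tu)=pt\,\mathbf 1_A+(1-p)(1-t)\,\mathbf 1_B.$$

Take $h=p\mathbf 1_B$ and $z=u$. The denominator in Lemma 4 is $p\Lambda_{j+l}$. Assigning the first $l$ entries of $\lambda$ to $B$ and the next $j$ to $A$ gives
$$\mathcal O(a^0(y)+h)\ge(1-t)\Lambda_l+pt\,\Lambda_{j+l}.$$
The choice $h=(1-p)\mathbf 1_A$, $z=0$ is symmetric. With $\bar t:=\mathbb E\,t(Y^0)$, we obtain
$$R\ge\bar t+(1-\bar t)\frac\beta p,\qquad R\ge1-\bar t+\bar t\,\frac{\alpha}{1-p}.\tag{6}$$
For $p=\beta/\kappa$, adding these inequalities gives $2R\ge1+\kappa$.

For the last claim we may assume $\kappa>1$. Choose $p$ with $1-\alpha<p<\beta$. The function $t\mapsto\mathcal O(a^0(tu))$ has slope $(p-\beta)\Lambda_{j+l}<0$ on $[0,1-p]$ and slope $(\alpha+p-1)\Lambda_{j+l}>0$ on $[1-p,1]$. Consistency on the deterministic instance therefore forces $\bar t\to1-p$. By (6), $\liminf_m R_m\ge1-p+\beta$. Now let $p\downarrow1-\alpha$. $\square$

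Ordinary SAA minimizes the objective $\hat\rho=\mathcal O(\hat a)$ of the empirical measures of $m$ observations per demand. It can do much worse than these bounds, because it overreacts when a rare observation does occur.

**Proposition 6.** *For $\lambda=(1,0,\dots,0)$, every $d$ and every $m\ge3$, the ratio of SAA satisfies $n\le R\le2n+1$.*

*Proof.* Applying (1) to $\rho$ and to $\hat\rho$ gives $\rho(Y)\le\rho^\star+2\hat\rho(y^\star)$. Also $\mathbb E\hat\rho(y^\star)\le\sum_ia_i(y^\star)\le n\rho^\star$. This proves the upper bound.

For the lower bound, use (4) with $h=(1,\dots,1)$. Take $c_1=0$ and $\omega_1=1$. For $i\ge2$, take $c_i=u/\delta$ and $\omega_i=\delta^2$, where $\|u\|=1$. By (5), $\rho^\star\le1+\delta$ and $\rho(y)\ge1+(1-\delta)\|y\|$.

With probability $(n-1)m\delta(1-\delta)^{nm-1}$, exactly one observation is displaced from its center, and it belongs to a demand $i\ge2$. The displacement has length $\delta^{-3}$, so $\hat a_i\ge1/(m\delta)$ everywhere.

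On this event, suppose that $\|y\|<1/(m\delta)$. Then $\hat a_1(y)<\hat\rho(y)$. A small step toward $u/\delta$ strictly decreases $\hat a_2,\dots,\hat a_n$, since $m\ge3$. So $y$ is not a minimizer, and $\|Y\|\ge1/(m\delta)$. It follows that
$$\mathbb E\rho(Y)\ge1+(n-1)(1-\delta)^{nm}.$$
Let $\delta\downarrow0$. $\square$

**Remark 2.** Theorem 6 of Blanco and Martínez-Antón (2025) bounds the expected SAA error by $\Delta_\varepsilon L/\sqrt m$, with $\Delta_\varepsilon$ depending only on a localization set $\mathcal Y_\varepsilon$. The constant must also depend on the tails of the demands.

To see this, take the center problem on the line with $\omega=(1,1)$, $(c_1,c_2)=(0,1)$, $h=(1,0)$ and $\delta\le1/4$. In their notation, $K_i=\{c_i\}$ and $\varepsilon_i=1/4$ give $\mathcal Y_\varepsilon=[-1/2,3/2]$ and $L=1$ for every such $\delta$. The unique optimum is $0$, while SAA returns $1/2$ with probability at least $(1-\delta)^m$. Its expected error is thus at least $(1-\delta)^{m+1}/2$, which tends to $1/2$ as $\delta\downarrow0$. The convergence of SAA on a fixed instance is unaffected.

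## 4. Trimmed Sample Approximation and Ratio Analysis

### Trimmed Sampling Algorithm

Let $m\ge100\ln(2n)$, and set
$$\eta:=\sqrt{\ln(2n)/m}\le\tfrac1{10},\qquad k:=\lfloor\eta m\rfloor.$$

> **Algorithm 1.**
> 1. Draw $m$ observations of each demand.
> 2. For each demand, compute a geometric median of its observations and delete the $k$ observations farthest from it. Let $\tilde\mu_i$ be the empirical measure of the remaining $m-k$.
> 3. For the instance $(\omega,\tilde\mu)$, return
>    - **(a)** a minimizer (*trimmed SAA*), or
>    - **(b)** a $\theta$-safe location, where $\theta\le1$ is supplied by Theorem 2 or Proposition 3.

Ties are broken measurably. We write $\tilde f_i,\tilde a,\tilde\rho$ for the functions of the trimmed instance, and $\hat f_i$ for the untrimmed sample averages.

### Approximation Guarantees

Section 3 shows that underestimating a cost cannot be avoided. The analysis uses only two other quantities, which measure overestimation and the error in cost differences:
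$$Z:=\max\Big\{1,\ \max_i\frac{\tilde f_i(y^\star)}{f_i(y^\star)}\Big\},\qquad\xi:=\max_i\operatorname{Lip}(\tilde f_i-f_i).$$
Here $0/0:=0$, and $\operatorname{Lip}$ is the Lipschitz constant on $\mathbb R^d$.

**Lemma 7.** $(\mathbb EZ^2)^{1/2}\le1+9\eta$.

*Proof.* Fix a demand $i$, with observations $x_1,\dots,x_m$ and median $g$. Put $D_j:=\|y^\star-x_j\|$ and $r:=\|g-y^\star\|$. Let $I^\star$ index the $m-k$ smallest $D_j$, and let $T$ be their sum. The triangle inequality and the optimality of $g$ give
$$(m-k)r-2T\le\sum_{j\in I^\star}(\|g-x_j\|-D_j)\le\sum_{j\notin I^\star}(D_j-\|g-x_j\|)\le kr.$$
Thus $r\le2T/(m-2k)$.

Let $I$ index the retained observations. Match the indices $j\in I\setminus I^\star$ bijectively with the indices $l\in I^\star\setminus I$. There are at most $k$ pairs. Each has $\|g-x_j\|\le\|g-x_l\|$, and hence $D_j\le D_l+2r$. Therefore
$$\tilde f_i(y^\star)\le\frac{T+2kr}{m-k}\le\gamma\,\frac Tm,\qquad\gamma:=\frac{1+2\eta}{(1-\eta)(1-2\eta)}.$$

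We bound the moments of $T$ by the counting idea of the deletion method (Janson and Ruciński, 2004). After any $k$ or fewer indices are excluded, the remaining $D_j$ sum to at least $T$. Summing over one index at a time yields
$$T^{k+1}\le\sum_{j_0,\dots,j_k\ \text{distinct}}D_{j_0}\cdots D_{j_k}.$$
By independence, $\mathbb ET^{k+1}\le(mf_i(y^\star))^{k+1}$. Summing over the demands gives $\mathbb EZ^{k+1}\le2n\gamma^{k+1}$.

Since $k+1>\ln(2n)/\eta>2$, we conclude that $(\mathbb EZ^2)^{1/2}\le\gamma e^\eta$. This function of $\eta$ is convex on $[0,1/10]$, as a product of positive increasing convex functions. It equals 1 at $0$ and is below $1.9$ at $1/10$, so it is at most $1+9\eta$. $\square$

The next estimate is a variant of the dimension-free bound of Gnettner et al. (2026) for the spatial distribution function, whose proof also uses Gaussian projections. We need it for $n$ demands simultaneously.

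**Lemma 8.** $(\mathbb E\xi^2)^{1/2}\le5\eta$.

*Proof.* Let $G$ be an independent standard Gaussian vector, so that $\|v\|=\sqrt{\pi/2}\;\mathbb E_G|\langle G,v\rangle|$. Given $G$, let $K_{i,G}$ be the uniform distance between the empirical and true distribution functions of $\langle G,X_i\rangle$. For real $s,t,x$,
$$|s-x|-|t-x|=\int_t^s(2\cdot\mathbf 1_{\{x\le w\}}-1)\,dw.$$
It follows that
$$|(\hat f_i-f_i)(y)-(\hat f_i-f_i)(z)|\le\sqrt{2\pi}\;\mathbb E_G\big[K_{i,G}\,|\langle G,y-z\rangle|\big].$$
By Cauchy–Schwarz, $\xi_i:=\operatorname{Lip}(\hat f_i-f_i)$ satisfies $\xi_i^2\le2\pi\,\mathbb E_GK_{i,G}^2$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(K_{i,G}>t\mid G)\le2e^{-2mt^2}$. Hence $\mathbb E\exp(mK_{i,G}^2)\le3$, and Jensen's inequality gives $\mathbb E\exp\big(m\xi_i^2/(2\pi)\big)\le3$. Applying Jensen's inequality again,
$$\mathbb E\max_i\xi_i^2\le2\pi\ln(3n)/m\le9\eta^2.$$
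Finally, $\tilde f_i-\hat f_i$ is $k/m$ times the difference between the average distances to the retained and the deleted points. It is therefore $2\eta$-Lipschitz. $\square$

**Theorem 9.** *In every dimension, the two versions of Algorithm 1 have ratios*
$$R_{\rm(a)}\le\kappa+50\sqrt{\frac{\ln(2n)}m},\qquad R_{\rm(b)}\le1+\theta+50\sqrt{\frac{\ln(2n)}m}.$$
*Version* (a) *is consistent as $m\to\infty$.*

*Proof.* In both versions the output satisfies $\tilde\rho(Y)\le2\tilde\rho(y^\star)$, by (2). Applying (1) to $\tilde\rho$,
$$L\|Y-y^\star\|\le3\tilde\rho(y^\star)\le3Z\rho^\star.\tag{7}$$
Define
$$\mathcal E:=\frac L{\rho^\star}\max_i\big|(\tilde f_i-f_i)(Y)-(\tilde f_i-f_i)(y^\star)\big|.$$
By (7), $\mathcal E\le3\xi Z$. Lemmas 7 and 8 then give $\mathbb E\mathcal E\le3\cdot5\eta\cdot1.9<29\eta$. By the definition of $\mathcal E$,
$$a(Y)\le a(y^\star)+\tilde a(Y)-\tilde a(y^\star)+\frac{\mathcal E\rho^\star}{L}\,\omega.\tag{8}$$

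In version (b), replace $\tilde a(Y)-\tilde a(y^\star)$ by its positive part and apply $\mathcal O$. Safety gives
$$\rho(Y)\le\rho^\star+\theta\tilde\rho(y^\star)+\mathcal E\rho^\star\le(1+\theta Z+\mathcal E)\rho^\star.$$

In version (a), let $h:=Za(y^\star)-\tilde a(y^\star)$. This vector is nonnegative and dominates $a(y^\star)-\tilde a(y^\star)$. By (8), the optimality of $Y$ and Lemma 1,
$$\rho(Y)\le\mathcal O(\tilde a(y^\star))+\mathcal O(h)+\mathcal E\rho^\star\le(\kappa Z+\mathcal E)\rho^\star.$$
Taking expectations proves both bounds.

For consistency, fix an instance. In the notation of Lemma 7, for every $t>0$,
$$\frac1m\sum_j\min\{D_j,t\}-\eta t\le\frac Tm\le\tilde f_i(y^\star)\le Zf_i(y^\star).$$
Here $Z\to1$ in probability. Applying the law of large numbers and then letting $t\to\infty$, we get $\tilde a(y^\star)\to a(y^\star)$ in probability. Since $\mathcal E\to0$ in probability, so does $\tilde a(Y)-a(Y)$. Together with $\tilde\rho(Y)\le\tilde\rho(y^\star)$, this gives $\rho(Y)\to\rho^\star$ in probability. $\square$

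We can now answer the question of the introduction.

**Theorem 10.** *For all $d\ge1$, $n\ge2$ and $\lambda$,*
$$V^{\rm con}_d(\lambda)=\kappa(\lambda),\qquad\frac{1+\kappa(\lambda)}2\le V_d(\lambda)\le\min\{\kappa(\lambda),\,1+J_d\}.$$
*Moreover:*

1. *$V_d(\lambda)=1$ if and only if $\lambda$ is constant.*
2. *$V_d(\lambda)=1+J_d$ whenever $\lambda$ has at most $n/(d+1)$ nonzero entries.*
3. *For the center problem, $V_d(\lambda)=1+J_{\min\{d,n-1\}}$ for all $n$ and $d$.*

*Proof.* The lower bounds are Proposition 5. For the upper bounds, let $m\to\infty$ in Theorem 9. In version (b), take $\theta=J_d$ by Theorem 2, or $\theta=J_{\min\{d,n-1\}}$ for the center problem by Proposition 3. $\square$

Table 2 evaluates these constants for the four objectives tested by Blanco and Martínez-Antón (2025). For the center problem, consistency has a strict price: a method that converges on every instance cannot approach the best worst-case guarantee.

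| Objective | $\lambda$ | $V_2(\lambda)$ | $V_2^{\rm con}(\lambda)$ |
|---|---|---|---|
| median | $(1,\dots,1)$ | $1$ | $1$ |
| center, $n\ge3$ | $(1,0,\dots,0)$ | $1+1/\sqrt3\approx1.577$ | $2$ |
| halfsum, $n$ even | $n/2$ ones, then zeros | in $[3/2,\ 1+1/\sqrt3]$ | $2$ |
| halfcentdian | $(1,\frac12,\dots,\frac12)$ | in $[7/6,\ 4/3]$ | $4/3$ |

*Table 2. Optimal distribution-free ratios in the plane.*

## 5. Spherically Symmetric Demands: Sharp Ratios

Suppose now that each $X_i-c_i$ has a law invariant under orthogonal maps. A *center-based rule* sees $\lambda$, $\omega$ and $c_1,\dots,c_n$, but no observations. Its ratio is the supremum of $\mathbb E\rho(Y)/\rho^\star$ over such instances. Blanco and Martínez-Antón (2025) bound the additive error of one such rule, namely minimizing $\rho^0:=\mathcal O(a^0)$. The same information can be used better.

**Theorem 11.** *A $\theta$-safe location for the deterministic demands $c_1,\dots,c_n$ has cost at most $(1+\theta)\rho^\star$, simultaneously for all spherically symmetric demands with these centers. For the objectives in items 2 and 3 of Theorem 10, the best ratio of a center-based rule is exactly $V_d(\lambda)$, whereas minimizing $\rho^0$ has ratio exactly 2.*

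*Proof.* By symmetry, $f_i(y)=\varphi_i(\|y-c_i\|)$ for an even, convex, 1-Lipschitz function $\varphi_i$. Such a function is nondecreasing on $[0,\infty)$, so
$$a(y)-a(y^\star)\le\big(a^0(y)-a^0(y^\star)\big)_+.$$
Jensen's inequality gives $a^0\le a$. For a $\theta$-safe point $y$ of the deterministic instance, it follows that
$$\rho(y)\le\rho^\star+\theta\rho^0(y^\star)\le(1+\theta)\rho^\star.$$
Theorem 2 and Proposition 3 now give the ratio $V_d(\lambda)$. A minimizer of $\rho^0$ is 1-safe, so it has ratio at most 2.

The demands (4) are spherically symmetric about the $c_i$. Hence Lemma 4, the simplex bound in Proposition 5 and inequalities (6) all apply to center-based rules. The simplex bound proves optimality. In the two-group instance with $1-\alpha<p<\beta$, minimizing $\rho^0$ gives $\bar t=1-p$. By (6), this rule has ratio at least $\kappa$, which equals 2 for the objectives in question. $\square$

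For these objectives, the centers alone therefore give the same worst-case guarantee as arbitrarily large samples.

## 6. General Norms

The constant $J_d$ depends on Euclidean geometry. For general norms it is replaced by the constant $d/(d+1)$ from Bohnenblust's (1938) version of Jung's theorem.

**Theorem 12.** *For every norm on $\mathbb R^d$,*
$$V_d^{\rm con}(\lambda)=\kappa,\qquad\frac{1+\kappa}2\le V_d(\lambda)\le\min\Big\{\kappa,\ 1+\frac d{d+1}\Big\}.$$
*There is a polyhedral norm for which $V_d(\lambda)=1+d/(d+1)$ whenever $\lambda$ has at most $n/(d+1)$ nonzero entries.*

*Proof.* Inequalities (1) and (2), Lemmas 1, 4 and 7, and Proposition 5(2) hold for any norm, if $U$ in (4) is a fixed unit vector with a random sign. Three steps need replacing.

*Safe locations.* Let $\theta:=d/(d+1)$. We verify the covering condition in the proof of Theorem 2 with $\theta$ in place of $J_d$. Let $y=\sum_{j=1}^tp_jz_j$ be a convex combination with $p_j>0$ and $t\le d+1$. Put $\bar\rho:=\sum_jp_j\rho(z_j)$. Convexity gives $a(y)-a(z_j)\le\sum_{l\ne j}p_la(z_l)$, so
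$$\Gamma(y,z_j)\le\bar\rho-p_j\rho(z_j).$$
Suppose that $\Gamma(y,z_j)>\theta\rho(z_j)$ for every $j$. Then $\rho(z_j)<\bar\rho/(\theta+p_j)$. By concavity of $p\mapsto p/(\theta+p)$,
$$\bar\rho<\bar\rho\sum_j\frac{p_j}{\theta+p_j}\le\frac{\bar\rho}{\theta+1/t}\le\bar\rho.$$
This contradiction shows that a $\theta$-safe location exists.

*Sampling error.* Lemma 8 was used only to bound $\mathbb E\mathcal E$. Put $\ell:=\rho^\star/L$. On $\{Z>2\}$ we have $\mathcal E\le6Z\le12(Z-1)$, since $\xi\le2$. By Lemma 7, this event contributes at most $108\eta$ to $\mathbb E\mathcal E$.

On $\{Z\le2\}$, (7) places $Y$ in the ball of radius $6\ell$ about $y^\star$. This ball has an $(\ell/\sqrt m)$-net of size $M\le(1+12\sqrt m)^d$. For each net point $y$, the variable $\|y-X_i\|-\|y^\star-X_i\|$ lies in $[-6\ell,6\ell]$. By Hoeffding's lemma, the expected largest deviation of these $nM$ sample means from their expectations is at most $6\ell\sqrt{2\ln(2nM)/m}$. Passing to the net costs $2\ell/\sqrt m$, and trimming costs $12\eta\ell$. Hence
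$$\mathbb E\mathcal E\le6\sqrt{2\ln(2nM)/m}+2/\sqrt m+120\eta.$$
This tends to zero uniformly over instances. The proof of Theorem 9 then gives both upper bounds and the consistency of trimmed SAA.

*Sharpness.* Identify $\mathbb R^d$ with the hyperplane $\{x\in\mathbb R^{d+1}:\sum_jx_j=1\}$, with distance $\frac12\|x-x'\|_1$. The coordinate vectors $e_j$ are at mutual distance 1. Every $y$ in the hyperplane has $\frac12\|y-e_j\|_1\ge1-y_j$, and these lower bounds average to $d/(d+1)$. Use these vertices in the proof of Proposition 5(1). $\square$

## 7. Conclusions

Among convex ordered objectives, only the sum can be optimized from samples to arbitrary relative accuracy without assumptions on the demands. Over all these objectives, the sharp guarantee in Euclidean space is one plus Jung's constant. For consistent methods the sharp guarantee is $\kappa(\lambda)$, and deleting a vanishing fraction of each sample before running SAA attains it. The lower bounds use rare and distant demand, so they leave room for better guarantees when the tails are known to be light.

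Three questions remain open. The exact value of $V_d(\lambda)$ for weights such as the halfcentdian is determined here only up to a factor of two in $V_d(\lambda)-1$. Our computation of safe locations for general $\lambda$ is exponential in $d$, and we do not know whether this is necessary. Finally, we have not determined whether the term $\sqrt{\log n/m}$ in Theorem 9 is optimal.

## References

- Alipour, S. and Jafari, A. (2018). Improvements on the $k$-center problem for uncertain data. *PODS*. arXiv:1708.09180.
- Averbakh, I. (2005). The minmax relative regret median problem on networks. *INFORMS J. Comput.* 17.
- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
- Barak, Z. and Talgam-Cohen, I. (2026). Ex-ante versus ex-post: egalitarian facility location mechanism design. arXiv:2608.14499.
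- Blanco, V. and Martínez-Antón, M. (2025). Structural and solution analysis for the ordered Weber problem under spatial uncertainty. arXiv:2511.01481.
- Blanco, V., Puerto, J. and El Haj Ben Ali, S. (2014). Revisiting several problems and algorithms in continuous location with $\ell_\tau$ norms. *Comput. Optim. Appl.* 58.
- Bohnenblust, F. (1938). Convex regions and projections in Minkowski spaces. *Ann. of Math.* 39.
- Bougeret, M., Omer, J. and Poss, M. (2022). Approximating optimization problems in graphs with locational uncertainty. arXiv:2206.08187.
- Carmel, A., Krauthgamer, R. and Petruschka, N. (2026). Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348.
- Charikar, M., Chekuri, C. and Pál, M. (2005). Sampling bounds for stochastic optimization. *APPROX–RANDOM*.
- Cohen, M. B., Lee, Y. T., Miller, G., Pachocki, J. and Sidford, A. (2016). Geometric median in nearly linear time. *STOC*.
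- Fan, K. (1961). A generalization of Tychonoff's fixed point theorem. *Math. Ann.* 142.
- Gnettner, F., Yeon, H. and Kokoszka, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.
- Gomes, R., Klumper, S., Schäfer, G. and Schlöter, J. (2026). Improved lower bounds and output augmentation for facility location mechanisms. arXiv:2607.20196.
- Janson, S. and Ruciński, A. (2004). The deletion method for upper tail estimates. *Combinatorica* 24.
- Jung, H. (1901). Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.* 123.
- Krivošija, A. and Munteanu, A. (2019). Probabilistic smallest enclosing ball in high dimensions via subgradient sampling. *SoCG*. arXiv:1902.10966.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
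- Nickel, S. and Puerto, J. (2005). *Location Theory: A Unified Approach*. Springer.
- Puerto, J., Rodríguez-Chía, A. M. and Tamir, A. (2009). Minimax regret single-facility ordered median location problems on networks. *INFORMS J. Comput.* 21.
- Shmoys, D. B. and Swamy, C. (2006). An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *J. ACM* 53.
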